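\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\eps}{\epsilon}
\newcommand{\dn}[1]{\|#1\|_{\diamond}}
\newcommand{\toP}{\stackrel{\Pb}{\longrightarrow}}
\DeclareMathOperator*{\av}{av}

\title{\bf Subbagging Variable Selection in High Dimensions:\\ The Critical Subsample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

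\begin{document}
\maketitle

\begin{abstract}
This article studies subbagging (subsample aggregating) variable selection in generalized linear models. Each subsample is reduced to a quadratic loss, and the average of these losses is penalized. The oracle properties of this approach are known for a fixed number of covariates and a subsample size $k_N\gg\sqrt N$, where $N$ is the full sample size. We replace the Hessian in the quadratic loss by a curvature that depends on the response. With $p_0$ relevant covariates among $p$, where $p$ may exceed both $k_N$ and $N$, the oracle properties then hold once $k_N\gg p_0N^{1/(q+1)}$, up to a logarithmic factor. Here $q$ is the number of values that the response can take. The exponent is $1/3$ for logistic regression and arbitrarily small for Poisson regression. For canonical gamma regression no power of $N$ is needed. We also prove that the exponent $1/(q+1)$ is optimal in high dimensions among all regular rules that average quadratic losses. A Bayesian information criterion for the regularization parameter is shown to be selection consistent.
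\end{abstract}

\noindent{\it Keywords:} High Dimensionality, Lower Bound, Oracle Properties, Stein Kernel, Subsample Aggregation.

\section{Introduction}

When a dataset is too large to be analyzed in one piece, it is natural to analyze many small subsamples and combine the results. This is subbagging \citep{BY}. The subsamples can be processed in parallel and then discarded. Their size determines the cost of each fit, so a basic question is how small they can be without a loss of statistical accuracy.

For variable selection, \citet{LLZ} draw $m_N$ subsamples of size $k_N$ from $N$ observations. They average the least-squares approximations \citep{WL,ZLW} of the subsample losses and add an adaptive LASSO penalty \citep{Zou}. Their Theorem 1 gives $\sqrt N$-consistency, selection consistency and asymptotic normality. It requires that the number $p$ of covariates be fixed and that $k_N/\sqrt N\to\infty$. The second requirement comes from a bias of order $1/k_N$, which averaging does not reduce.

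The literature relaxes these two requirements separately. In fixed dimension, smaller subsamples are made possible by analytic bias correction \citep{ZLLW} or by the jackknife, for which \citet{WZW} obtain the condition $k_N\gg N^{1/4}$. \citet{MCJ} add a tensor of third derivatives to each summary. These methods start from an unpenalized fit to each subsample, which is unavailable when $p>k_N$. For sparse high-dimensional models, \citet{Lee} and \citet{Battey} average debiased LASSO estimators over disjoint blocks, and \citet{CLX} aggregate second-order Taylor expansions around local LASSO estimators. In all three the remainder is quadratic in the local estimation error, and the $\sqrt N$ barrier returns. For example, the asymptotic normality result of \citet{Battey} for generalized linear models requires $k_N\gg\max(p_0,s_1)\sqrt N\log p$, where $p_0$ is the number of relevant covariates and $s_1$ is the row sparsity of the inverse information matrix. Iterative methods \citep{WKSZ,JLY} avoid the barrier, but they return to each block several times.

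In this article, we remove both requirements together, while each subsample is still processed on its own and reduced to one vector and one matrix. The method has two steps.

Step 1: Split each subsample in two and fit a LASSO to each half. Approximate the loss of each half by a quadratic function around the fit from the other half. Its slope is the usual gradient. Its curvature is a function of the response, chosen to make the gradient of the quadratic nearly unbiased at the true parameter.

Step 2: Average the quadratic functions and minimize the average with an adaptive LASSO penalty.

Table \ref{tab} lists the subsample sizes at which this estimator has the oracle properties. No sparsity of the inverse information matrix is needed. For a response with $q$ values, we also prove a lower bound showing that the exponent $1/(q+1)$ cannot be improved by any regular rule that averages quadratic losses. In particular, the exponent $1/4$ of the jackknife is unattainable by such rules in high-dimensional logistic regression.

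\begin{table}[ht]
\centering
\caption{Subsample sizes for the oracle properties, with $L=\log(pNm_N)$. The last column refers to the rules and models of Section \ref{sec:lower}.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Model & Sufficient (Theorem \ref{th1}) & Insufficient (Theorem \ref{th2})\\
\midrule
Logistic & $k_N\gg p_0LN^{1/3}$ & $k_N\ll N^{1/3}$\\
Response with $q$ values & $k_N\gg p_0LN^{1/(q+1)}$ & $k_N\ll N^{1/(q+1)}$\\
Quasi-likelihood & $k_N\gg p_0LN^{1/3}$ & \\
Poisson & $k_N\gg p_0LN^{\varepsilon}$, any $\varepsilon>0$ & \\
Gamma, canonical link & $k_N\gg p_0L$ & \\
\bottomrule
\end{tabular}
\end{table}

Several ingredients have precedents. Expanding around a local LASSO fit follows \citet{CLX}, and exchanging the halves is cross-fitting \citep{Chern}. Our curvature of order two is the one used in Halley's root-finding method. For logistic regression it is half the acceptance probability of local case-control sampling \citep{FH}. Our curvature for continuous responses is the Stein kernel \citep{Stein}. The unbiased linear estimating equations that it produces are of the kind used in weighted score matching \citep{Hyv} and in the efficient two-step estimators of \citet{Ebner}. The contribution here is the use of such curvatures for aggregation, the resulting high-dimensional oracle theory, and the matching lower bound.

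Section \ref{sec:method} describes the method. Section \ref{sec:theory} states the theoretical results, and Section \ref{sec:conc} discusses what remains open. The Appendix lists the technical conditions. All proofs are in the supplementary material that follows it.

\section{Subbagging Variable Selection}\label{sec:method}

Let $z_i=(y_i,x_i^\top)^\top$, $i=1,\dots,N$, be independent copies of $z=(y,x^\top)^\top$, where $x\in\R^p$. We assume that $\E(y\mid x)=\mu(\eta)$, where $\eta=x^\top\beta_0$ lies in a known interval $I$. This interval is either $\R$ or compact with nonempty interior. The loss $\mathcal L(\beta;z)$ is a negative log-likelihood or quasi-log-likelihood, so that
\[
\nabla\mathcal L(\beta;z)=g(y,x^\top\beta)\,x,\qquad g(y,t)=h(t)\{\mu(t)-y\}.
\]
The functions $\mu$ and $h$ are known and continuously differentiable on $I$, and $h=1$ for a canonical link. We write $k=k_N$ and $m=m_N$.

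As in \citet{LLZ}, the subsamples $\mS=(s^{(1)},\dots,s^{(m)})$ are drawn independently and uniformly from the $k$-element subsets of $\{1,\dots,N\}$. We split each subsample $s$ into its odd and its even indices, and compute a pilot estimator from each half. For $i\in s$, let $\tilde\beta_{s,i}$ be the pilot from the half that does not contain $i$, with value zero if that half is empty. Let $t_{s,i}$ be the point of $I$ nearest to $x_i^\top\tilde\beta_{s,i}$. Given a \emph{curvature function} $\omega(y,t)$, the subsample loss is replaced by
\[
\frac1k\sum_{i\in s}\Big\{g(y_i,t_{s,i})(x_i^\top\beta-t_{s,i})+\frac12\omega(y_i,t_{s,i})(x_i^\top\beta-t_{s,i})^2\Big\}.
\]
Up to a constant, this equals $\frac12\beta^\top A_s\beta-b_s^\top\beta$, where
\begin{equation}\label{Ab}
A_s=\frac1k\sum_{i\in s}\omega(y_i,t_{s,i})x_ix_i^\top,\qquad
b_s=\frac1k\sum_{i\in s}\{\omega(y_i,t_{s,i})t_{s,i}-g(y_i,t_{s,i})\}x_i .
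\end{equation}
Only the averages $\bar A=m^{-1}\sum_{s\in\mS}A_s$ and $\bar b=m^{-1}\sum_{s\in\mS}b_s$ are kept. The subbagging loss function and the regularized subbagging estimator are
\begin{equation}\label{est}
Q(\beta)=\tfrac12\beta^\top\bar A\beta-\bar b^\top\beta,\qquad
\hat\beta=\arg\min_\beta\Big\{Q(\beta)+\lambda\sum_{j=1}^pw_j|\beta_j|\Big\}.
\end{equation}
Here $\lambda>0$, and the weights $w_j\in[0,\infty]$ may depend on the data. An infinite weight forces $\beta_j=0$.

Taylor's formula suggests $\omega=\partial g/\partial t$. However, the quadratic does not have to approximate each observation's loss. After averaging, what matters is the mean of its gradient at $\beta_0$.

\begin{definition}\label{def}
The curvature function $\omega$ has \emph{order} $q\in\{1,2,\dots\}$ if, for a constant $K$, almost surely
\[
\big|\E\{g(y,t)+\omega(y,t)(\eta-t)\mid x\}\big|\le K|\eta-t|^{q+1}\quad\text{for all }t\in I.
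\]
It has order $\infty$ if the left side vanishes.
\end{definition}

The Taylor curvature generally has order one only. Higher orders are available as follows.

\begin{proposition}\label{prop1}
(1) In logistic regression with $I=\R$, $\omega(y,t)=|y-\mu(t)|/2$ has order $2$. In the linear model, $\omega=1$ has order $\infty$.

(2) If $I$ is compact and $\mu$ is three times continuously differentiable with $\mu'>0$, then the following function has order $2$:
\[
\omega(y,t)=h(t)\Big[\mu'(t)+\frac{\mu''(t)}{2\mu'(t)}\{y-\mu(t)\}\Big].
\]

(3) Let $I$ be compact. Let $y$ given $x$ have density $f(y;\eta)=\exp\{y\vartheta(\eta)-B(\vartheta(\eta))\}$ with respect to a fixed measure having at least $q\ge2$ support points. Suppose that $\vartheta$ is infinitely differentiable, that $h=\vartheta'>0$, and that $\vartheta(I)$ is interior to the natural parameter space. Then there is a unique polynomial $\omega(\cdot,t)$ of degree at most $q-1$ with
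\begin{equation}\label{match}
\frac{\partial^a}{\partial\eta^a}\E_\eta\,\omega(y,t)\Big|_{\eta=t}=\frac{h(t)\mu^{(a+1)}(t)}{a+1},\qquad a=0,\dots,q-1.
\end{equation}
Its coefficients are smooth in $t$, and it has order $q$.

(4) In (3), suppose that $\vartheta(t)=t$ and that the response has a positive Lebesgue density $f_t$ on an interval $(y_-,y_+)$ when $\eta=t$. Then the Stein kernel
\[
\omega(y,t)=\frac1{f_t(y)}\int_y^{y_+}\{u-\mu(t)\}f_t(u)\,du
\]
has order $\infty$.
\end{proposition}

For Poisson regression, with $\mu=e^t$, the curvatures of orders two and three are
\[
\frac{\mu+y}2\qquad\text{and}\qquad\frac{\mu+y}2-\frac{(y-\mu)^2-y}{12\mu}.
\]
For the gamma density proportional to $y^{a-1}e^{ty}$, with $t<0$, the Stein kernel is $-y/t$.

It remains to choose the pilots and the weights. Extend $\mu$ linearly outside $I$ to a continuously differentiable function, and let $H$ be an antiderivative of the extension. On a half with $n$ observations, we may use the LASSO pilot
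\begin{equation}\label{lasso}
\tilde\beta\in\arg\min_\beta\Big[\frac1n\sum_i\{H(x_i^\top\beta)-y_ix_i^\top\beta\}+\lambda_1\|\beta\|_1\Big].
\end{equation}
The pilots miss weak signals, so the weights are computed from $\bar A$ and $\bar b$. Let $\check\beta$ minimize $\|\beta\|_1$ subject to $\|\bar A\beta-\bar b\|_\infty\le\tau_1$, as in \citet{CT}. In the spirit of \citet{ZL}, put
\begin{equation}\label{weights}
w_j=\begin{cases}\infty,&|\check\beta_j|\le\tau_1,\\ \max\{|\check\beta_j|^{-1}-\tau_2^{-1},0\},&|\check\beta_j|>\tau_1.\end{cases}
\end{equation}

\section{Theoretical Results}\label{sec:theory}

\subsection{Asymptotic Theory for the Regularized Subbagging Estimator}

The distribution of $z$ may depend on $N$. Let $T$ be the support of $\beta_0$, let $p_0=|T|$ with $0<p_0<p$, and let $\beta_{\min}=\min_{j\in T}|\beta_{0,j}|$. A superscript $(T)$ denotes the subvector or principal submatrix indexed by $T$, and $(-T)$ refers to the complement. Define
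\[
V=\E\nabla^2\mathcal L(\beta_0;z),\qquad \Sigma=\Var\{\nabla\mathcal L(\beta_0;z)\},\qquad
\Psi=(V^{(T)})^{-1}\Sigma^{(T)}(V^{(T)})^{-1}.
\]
Thus $\Psi$ is the asymptotic covariance of the full sample estimator that knows $T$. Further, let
\[
a_w=\max_{j\in T}\lambda w_j,\qquad b_w=\min_{j\notin T}\lambda w_j,\qquad \mC=\{j:w_j<\infty\},\qquad L=\log(pNm).
\]
We write $a_N\ll b_N$ for $a_N/b_N\to0$, and set $1/\infty=0$. The constant $\nu$ below is the tail exponent in Condition (C3). It is zero for logistic regression.

\begin{theorem}\label{th1}
Let $\omega$ have order $q\in\{1,2,\dots,\infty\}$, and let Conditions (C1)--(C4) in the Appendix hold. Assume that $k/N\to0$, $km/N\to\alpha\in(0,\infty]$, $p_0^2L+L^{2\nu+7}\ll N$, and
\begin{equation}\label{size}
k\gg p_0\,L\,N^{1/(q+1)}.
\end{equation}
Then the following hold for any weights with $|\mC|=O_\Pb(p_0)$.

(1) (Consistency) If $\sqrt Na_w=O_\Pb(1)$, then $\hat\beta$ exists and is unique with probability tending to one, and
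\[
\|\hat\beta-\beta_0\|_2=O_\Pb\big(\sqrt{p_0\log p/N}\big).
\]

(2) (Selection Consistency) If also $\{N/(p_0+\log p)\}^{1/2}b_w\toP\infty$, then
\[
\Pb(\hat\beta^{(-T)}=0)\to1\qquad\text{and}\qquad\|\hat\beta-\beta_0\|_2=O_\Pb\big(\sqrt{p_0/N}\big).
\]
Hence $\hat\beta$ has support $T$ with probability tending to one if $\beta_{\min}\gg\sqrt{p_0/N}$.

(3) (Asymptotic Normality) If, in addition, $\sqrt{Np_0}\,a_w\toP0$, then for any nonrandom unit vectors $u\in\R^{p_0}$,
\[
\frac{\sqrt N\,u^\top(\hat\beta^{(T)}-\beta_0^{(T)})}{(u^\top\Psi u)^{1/2}}\stackrel{d}{\longrightarrow}\mathcal N\Big(0,1+\frac1\alpha\Big).
\]
\end{theorem}

When $p$ is fixed, the condition on $\mC$ is automatic, and the conditions on $a_w$ and $b_w$ follow from those of \citet{LLZ}. The next two results show that the conditions on the pilots and weights can be met in high dimensions.

\begin{proposition}\label{prop2}
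Assume (C1) and $k\gg p_0L$. Suppose that $\mu'>0$ on $I$, that $\E\eta^2\le K$, that the eigenvalues of $\E xx^\top$ are at least $1/K$, and that $\{\E|y-\mu(\eta)|^r\}^{1/r}\le Kr^\nu$ for all $r\ge1$. Suppose also that either $k\ge L^{2\nu+3}$ or the variables $x_j\{y-\mu(\eta)\}$ are uniformly sub-exponential. Then the pilot \eqref{lasso}, with $\lambda_1$ a sufficiently large constant multiple of $\sqrt{L/k}$, satisfies (C4).
\end{proposition}

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{th1}, use the weights \eqref{weights} with
\[
\sqrt{\log p/N}\ll\tau_1,\qquad \sqrt{p_0}\,\tau_1\ll\tau_2\ll\beta_{\min},\qquad\lambda=\tau_2^2 .
\]
Then all conditions on the weights in Theorem \ref{th1} hold. Such $\tau_1$ and $\tau_2$ exist whenever $\beta_{\min}\gg\sqrt{p_0\log p/N}$.
\end{corollary}

The required signal strength is therefore governed by $N$. It may be far below $k^{-1/2}$, the noise level of one subsample. For $q=\infty$, condition \eqref{size} is $k\gg p_0L$, which is the usual order needed for the LASSO to be consistent on one subsample.

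The improvement has a price in assumptions. We use a correctly specified conditional mean for order two, and a correctly specified response distribution in parts (3) and (4) of Proposition \ref{prop1}. Our tail conditions are also stronger than the moment conditions used for fixed $p$.

\begin{remark}\label{rem:block}
Theorem \ref{th1} also holds when the subsamples are $m=N/k$ consecutive disjoint blocks, with $1+1/\alpha$ replaced by $1$. This is the setting of \citet{Battey}.
\end{remark}

\begin{remark}
\citet{LLZ} state their limit with $(V^{-1}\Sigma V^{-1})^{(T)}$ in place of $\Psi$. The two matrices agree if $V$ is block diagonal with respect to $T$, but in general $\Psi$ is the correct one. In the linear model with fixed $p$ and the same weights, their estimator equals \eqref{est} after rescaling $\lambda$. With two standardized covariates of correlation $\varrho$, $p_0=1$ and independent errors of unit variance, $\Psi=1$, whereas their expression is $1/(1-\varrho^2)$.
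\end{remark}

\subsection{Optimality of the Subsample Size}\label{sec:lower}

Suppose now that the response follows a canonical exponential family on a set $\mathcal Y$ of exactly $q$ points, where $2\le q<\infty$. Proposition \ref{prop1} gives a curvature of order $q$. One might hope to do better with summaries that combine the observations in a more elaborate way than \eqref{Ab}. We show that this does not improve the exponent.

A \emph{quadratic rule} assigns to each subsample a symmetric matrix $A_s$ and a vector $b_s$, and then uses \eqref{est}. The pair $(A_s,b_s)$ may be any measurable function of $s$ and $\{z_i:i\in s\}$. It may depend on $N$ and on the covariate distribution. Averaging arbitrary subsample estimators is the special case in which $A_s$ is the identity.

We use a two-level factorial design with all interactions. Let $p=2^n$, index the covariates by $j\in\mathbb F_2^n$, and put $x_j=(-1)^{j\cdot U}$, where $U$ is uniform on $\mathbb F_2^n$. The covariates are bounded and orthonormal, and $x_0=1$ is the intercept. Let $e_j$ be the coordinate vectors and let $\beta_*=\eta_*e_0$ for a constant $\eta_*\neq0$. Define $\mB_N$ as the set of all $\beta_*+\delta$ such that
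\[
|\{j:\delta_j\ne0\}|\le q+1,\qquad\|\delta\|_\infty\le k^{-1/2},\qquad |\delta_j|\ge1/k\ \text{ whenever $j\ne0$ and $\delta_j\ne0$}.
\]
These models satisfy (C1) and (C2) with $p_0\le q+2$. When $k\ll N^{1/3}$ and $p$ is polynomial in $N$, their signals are far above the threshold in Corollary \ref{cor}.

Let $G_s(\beta)=(A_s\beta-b_s)_0$ be the intercept component of the gradient. Moments with subscript $\beta$ are taken over $s$ and over data generated with parameter $\beta$. The subscript $*$ refers to $\beta_*$. A rule is \emph{regular} if it satisfies (R1) below and, when $q\ge3$, also (R2).

\smallskip
(R1) There is a constant $C$ such that $\E_*A_{s,00}\ge1/C$ and, for all $j$ and all $\beta\in\mB_N$, $\E_\beta A_{s,0j}^2\le C$ and $k\Var_\beta G_s(\beta)\le C$.

(R2) $\limsup_N k\Var_*G_s(\beta_*)/(\E_*A_{s,00})^2\le1/\mu'(\eta_*)$.
\smallskip

Condition (R1) fixes the scale of the loss and asks that its gradient have the usual variance order. Condition (R2) asks that the sandwich variance of the rule be the oracle variance in the intercept-only model. It is not needed for logistic regression.

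\begin{theorem}\label{th2}
There is a constant $\eta_*\ne0$, depending only on the response family, such that the following hold for every regular quadratic rule whenever $k\to\infty$ and $p\gg k^q$.

(1) (Bias)
\[
\liminf_{N\to\infty}\ k^{(q+1)/2}\sup_{\beta\in\mB_N}|\E_\beta G_s(\beta)|>0 .
\]

(2) (Failure of the Oracle Properties) Suppose that $km/N\to\alpha\in(0,\infty]$ and $k\ll N^{1/(q+1)}$. Then there is a sequence $\beta_0\in\mB_N$ along which no estimator \eqref{est} with $\sqrt Na_w=O_\Pb(1)$ satisfies both
\[
\Pb(\hat\beta^{(-T)}=0)\to1\qquad\text{and}\qquad\|\hat\beta-\beta_0\|_2=O_\Pb(N^{-1/2}).
\]
\end{theorem}

Part (2) applies even to weights that are zero on $T$ and infinite elsewhere. The failure therefore persists if the true model is revealed after the summaries have been formed. Our own rule is regular when $L^{q+1}\ll k^q$; see Remark \ref{rem:reg}.

To compare the two theorems, let $p_0$ be bounded, let $p$ and $m$ be polynomial in $N$, and let $p\ge N^{q/(q+1)}$. Then $k\gg N^{1/(q+1)}\log N$ is sufficient and $k\ll N^{1/(q+1)}$ is insufficient. This range includes dimensions $p\ll N$, where $\bar A$ is much smaller than the dataset.

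\subsection{Subbagging Bayesian Information Criterion}

Let $\widehat\mM_\lambda$ be the support of $\hat\beta$ at a given $\lambda$, with the weights held fixed. Following the criteria of \citet{WL} and \citet{LLZ}, define
\[
\mathrm{SBIC}_\lambda=2N\min\{Q(\beta):\beta_j=0\text{ for }j\notin\widehat\mM_\lambda\}+\kappa_N|\widehat\mM_\lambda| .
\]
\citet{LLZ} scale the loss by $k$. We scale it by $N$ so that signals below $k^{-1/2}$ are retained.

\begin{theorem}\label{th3}
Under the assumptions of Theorem \ref{th1}, suppose that $|\mC|=O_\Pb(p_0)$ and that some reference sequence $\lambda_N$ satisfies the conditions of part (2). If $p_0+\log p\ll\kappa_N\ll N\beta_{\min}^2$, then
\[
\Pb\Big(\inf_{\lambda:\,\widehat\mM_\lambda\ne T}\mathrm{SBIC}_\lambda>\mathrm{SBIC}_{\lambda_N}\Big)\to1 .
\]
\end{theorem}

Consequently, every minimizer of the criterion selects $T$ with probability tending to one.

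\section{Conclusion}\label{sec:conc}

A curvature that depends on the response gives subbagging the oracle properties in high dimensions, with subsamples well below $\sqrt N$. For a response with $q$ values, the critical exponent among regular quadratic rules is $1/(q+1)$. We have not determined whether the factor $p_0L$ in \eqref{size} is optimal, or what the threshold is when $k\ll p\lesssim k^q$. The lower bound does not cover summaries of higher degree, or procedures in which one subsample uses results from another. All results here are asymptotic, and the finite sample performance of the method remains to be studied.

\section*{Appendix: Technical Conditions}

For a random variable $\xi$, let $\|\xi\|_{(r)}=(\E|\xi|^r)^{1/r}$. For $u\in\R^p$, let $\dn u=\|u\|_2+\|u\|_1/\sqrt{p_0}$. The interval $I$, the functions $\mu,h,\omega$, the order $q$, and the constants $K\ge1$ and $\nu\ge0$ do not depend on $N$.

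(C1) The $z_i$ are independent copies of $z$, $\E(y\mid x)=\mu(\eta)$, and $\eta\in I$ almost surely. Moreover, $\|u^\top x\|_{(r)}\le Kr\dn u$ for all $u\in\R^p$ and $r\ge1$.

(C2) The eigenvalues of $V$ and $\Sigma^{(T)}$ are at least $1/K$.

(C3) There is a function $M=M(z)$ with $\|M\|_{(r)}\le Kr^\nu$ for all $r\ge1$, such that $|g(y,\eta)|\le M$, $\sup_{t\in I}|\omega(y,t)|\le M$, and both $g(y,\cdot)$ and $\omega(y,\cdot)$ are $M$-Lipschitz on $I$.

(C4) There is a constant $K'$ such that, with $\rho=K'\sqrt{p_0L/k}$, the pilot based on any number $n\in[k/4,k]$ of observations satisfies $\Pb(\dn{\tilde\beta-\beta_0}>\rho)\le K'/(Nm)$.

\smallskip
The moment bound in (C1) holds for sub-Gaussian and sub-exponential covariate vectors. If $p_0$ is bounded, it only asks for uniformly sub-exponential coordinates. Condition (C3) holds with $M=1$ for logistic regression. For the linear model and for Proposition \ref{prop1}(2), it holds with $\nu=1$ if $y-\mu(\eta)$ is sub-exponential. In Proposition \ref{prop1}(3) the response is sub-exponential, and (C3) holds with $M=C(1+|y|)^{q-1}$ and $\nu=q-1$. In Proposition \ref{prop1}(4) it must be checked for the family at hand. By the formula for the kernel, it holds for the normal and gamma families, and for densities bounded above and away from zero on a bounded interval.

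\section*{Supplementary Material}
\setcounter{equation}{0}
\setcounter{subsection}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

The letters $c$ and $C$ denote positive constants that do not depend on $N$. We use the standard concentration, symmetrization and contraction inequalities \citep{BLM}. We also use Rosenthal's inequality in the following form \citep[Theorem 4.1]{Pin}. For independent centered variables $\xi_i$ and $r\ge2$,
\begin{equation}\label{ros}
\Big\|\sum_i\xi_i\Big\|_{(r)}\le C\Big\{\sqrt r\Big(\sum_i\|\xi_i\|_{(2)}^2\Big)^{1/2}+r\Big(\sum_i\|\xi_i\|_{(r)}^r\Big)^{1/r}\Big\},
\end{equation}
where $C$ is universal.

\subsection{Useful Lemmas}

Let $n_i$ be the number of subsamples that contain $i$, and put $c_i=n_i/(km)$.

\begin{lemma}\label{lem1}
(a) Under the assumptions of Theorem \ref{th1}, $N\sum_ic_i^2\toP1+1/\alpha$. With probability tending to one, $\max_ic_i\le C(\log N)/N$ and every half of every subsample has at least $k/4$ elements.

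(b) For any $k$ and $m$, and any square-integrable function $\xi_s$ of $s$ and $\{z_i:i\in s\}$,
\[
\Var\Big(\frac1m\sum_{s\in\mS}\xi_s\Big)\le\Big(\frac kN+\frac1m\Big)\Var(\xi_s).
\]
\end{lemma}

\begin{proof}
(a) We have $\sum_in_i^2=km+2\sum_{a<b}|s^{(a)}\cap s^{(b)}|$. The intersection sizes are pairwise independent, with mean $k^2/N$ and variance at most $k^2/N$. Hence $N\sum_ic_i^2$ has mean $N/(km)+1-1/m$ and variance at most $2N/(km)^2$. The first claim follows because $m\to\infty$.

Each $n_i$ is binomial with mean $km/N$. Bernstein's inequality gives $\Pb(n_i>2km/N+C\log N)\le N^{-2}$, and the second claim follows by a union bound. By Hoeffding's inequality for sampling without replacement, the third claim fails with probability at most $2me^{-ck}$. This tends to zero since $k\gg L$.

(b) Given the data, the $m$ terms are independent and identically distributed. The expected conditional variance is thus at most $\Var(\xi_s)/m$. The conditional mean is $\av_s\xi_s$, where $\av_s$ is the average over all $k$-element subsets. For fixed $s$, let $\xi_s=\sum_{J\subset s}\xi_{s,J}$ be the Hoeffding decomposition, and put $\xi_{s,J}=0$ for $J\not\subset s$. Components with different $J$ are orthogonal. For $J\ne\emptyset$ we have $\Pb(J\subset s)\le k/N$. The Cauchy--Schwarz inequality therefore gives
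\[
\Var\big(\av_s\xi_s\big)=\sum_{J\ne\emptyset}\E\big(\av_s\xi_{s,J}\big)^2\le\frac kN\av_s\sum_{J\ne\emptyset}\E\xi_{s,J}^2\le\frac kN\Var(\xi_s).\qedhere
\]
\end{proof}

The next two lemmas are stated under the assumptions of Theorem \ref{th1}. Condition \eqref{size} gives $\rho\to0$ and, for finite $q$, $\rho^{q+1}=o(N^{-1/2})$. Let $\mathbb B=\{\beta:\dn{\beta-\beta_0}\le\rho\}$, and replace every pilot outside $\mathbb B$ by $\beta_0$. By (C4), Lemma \ref{lem1}(a) and a union bound, with probability tending to one no pilot is changed. We may therefore assume that all pilots lie in $\mathbb B$. Each is still a function of its own half only.

Call $\mS$ \emph{good} if $\sum_ic_i^2\le C/N$ and $\max_ic_i\le C(\log N)/N$. For large $C$, this has probability tending to one.

\begin{lemma}\label{lem2}
Suppose that $\|\phi(z,\beta)\|_{(r)}\le\sigma r^{\nu+2}$ for all $\beta\in\mathbb B$ and $r\ge2$. Put $\bar\phi(\beta)=\E\phi(z,\beta)$ and
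\[
\mathbb G\phi=\frac1{km}\sum_{s\in\mS}\sum_{i\in s}\{\phi(z_i,\tilde\beta_{s,i})-\bar\phi(\tilde\beta_{s,i})\}.
\]
For good $\mS$, we have $\E\{(\mathbb G\phi)^2\mid\mS\}\le C\sigma^2/N$. The maximum of $|\mathbb G\phi|$ over at most $p^2$ such functions is $O_\Pb(\sigma\sqrt{\log p/N})$.
\end{lemma}

\begin{proof}
Fix a good $\mS$, and write $\mathbb G\phi=\sum_i\xi_i$ by collecting the terms with index $i$. Condition on all observations with odd indices. The pilots used for even $i$ are then fixed. Hence the $\xi_i$ with even $i$ are independent and centered, and $\|\xi_i\|_{(r)}\le2c_i\sigma r^{\nu+2}$. The same holds with odd and even exchanged. This proves the first claim. By \eqref{ros}, it also gives, conditionally on $\mS$,
\[
\|\mathbb G\phi\|_{(r)}\le C\sigma\big\{\sqrt{r/N}+r^{\nu+3}N^{1/r}(\log N)/N\big\}.
\]
Take $r=4+\log p$. If $r\le\log N$, the second term is $O(\sqrt{r/N})$ because $N^{1/r}\le N^{1/4}$. Otherwise $N^{1/r}\le e$, and the same bound follows from $L^{2\nu+7}\ll N$. Finally, the $r$-th moment norm of a maximum of $p^2$ variables is at most $p^{2/r}\le e^2$ times the largest of their norms.
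\end{proof}

\begin{lemma}\label{lem3}
Let $\bar G=\bar A\beta_0-\bar b$ and $\bar S=\sum_ic_ig(y_i,x_i^\top\beta_0)x_i$.

(a) We have $\|\bar G\|_\infty=O_\Pb(\sqrt{\log p/N})$ and $\|\bar G^{(T)}\|_2=O_\Pb(\sqrt{p_0/N})$. For nonrandom $u$ with $\dn u=O(1)$, we have $u^\top(\bar G-\bar S)=o_\Pb(N^{-1/2})$.

(b) Uniformly in $u,u'\in\R^p$,
\[
|u^\top Vu'|\le C\dn u\dn{u'},\qquad|u^\top(\bar A-V)u'|\le o_\Pb(1)\dn u\dn{u'}.
\]

(c) There is a nonrandom symmetric matrix $W$ with $\|W-V^{(T)}\|_2\to0$ such that $\|(\bar A^{(T)}-W)u\|_2=O_\Pb(\sqrt{p_0L/N})$ for nonrandom $u\in\R^{p_0}$ with $\|u\|_2=O(1)$.
\end{lemma}

\begin{proof}
For $\beta\in\mathbb B$, let $t$ be the point of $I$ nearest to $x^\top\beta$. Then $|t-\eta|\le|x^\top(\beta-\beta_0)|$.

(a) Let $\dn u=O(1)$, and define
\[
\phi_0=u^\top x\,g(y,\eta),\qquad\phi_1=u^\top x\,\{g(y,t)-g(y,\eta)+\omega(y,t)(\eta-t)\}.
\]
By \eqref{Ab}, $u^\top\bar S=\mathbb G\phi_0$, and $u^\top(\bar G-\bar S)$ equals $\mathbb G\phi_1$ plus an average of values of $\bar\phi_1$. Condition (C3) gives $|\phi_1|\le2M|u^\top x||t-\eta|$. By (C1) and H\"older's inequality, Lemma \ref{lem2} applies to $\phi_0$ with $\sigma=C$ and to $\phi_1$ with $\sigma=C\rho$. Since $\E\{g(y,\eta)\mid x\}=0$, Definition \ref{def} gives
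\begin{equation}\label{bias}
|\bar\phi_1(\beta)|\le K\E\{|u^\top x||t-\eta|^{q+1}\}\le C\rho^{q+1}=o(N^{-1/2}).
\end{equation}
If $q=\infty$, then $\bar\phi_1=0$. The last claim follows. The first two follow by letting $u$ range over the coordinate vectors and using the two parts of Lemma \ref{lem2}.

(b) Divide the inequality in Definition \ref{def} by $|\eta-t|$ and let $t\to\eta$. This gives $\E\{\omega(y,\eta)\mid x\}=h(\eta)\mu'(\eta)$. Thus $V(\beta)=\E\{\omega(y,t)xx^\top\}$ satisfies $V(\beta_0)=V$, and the first bound follows from H\"older's inequality. Write $\bar A=V+D+Z$, where
\[
D=\frac1m\sum_{s\in\mS}D_s,\qquad D_s=\frac1k\sum_{i\in s}\{V(\tilde\beta_{s,i})-V\},\qquad Z_{jl}=\mathbb G\{\omega(y,t)x_jx_l\}.
\]
The Lipschitz property of $\omega$ gives $|u^\top D_su'|\le C\rho\dn u\dn{u'}$. Also $|u^\top Zu'|\le p_0\max_{j,l}|Z_{jl}|\dn u\dn{u'}$, and Lemma \ref{lem2} gives $p_0\max_{j,l}|Z_{jl}|=O_\Pb(p_0\sqrt{\log p/N})=o_\Pb(1)$.

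(c) Vectors supported on $T$ satisfy $\dn u\le2\|u\|_2$, so $\|D_s^{(T)}\|_2\le C\rho$. Take $W=V^{(T)}+\E D^{(T)}$. Lemma \ref{lem1}(b), applied to each coordinate, gives
\[
\E\|(D^{(T)}-\E D^{(T)})u\|_2^2\le C\rho^2k/N\le Cp_0L/N.
\]
Lemma \ref{lem2}, applied to $\omega(y,t)x_ju^\top x^{(T)}$ for $j\in T$, gives $\|Z^{(T)}u\|_2=O_\Pb(\sqrt{p_0/N})$.
\end{proof}

The last lemma is used for the lower bound. Its part (b) is a form of the second moment method for mixtures \citep{IS}. Here $\|\cdot\|$ is the $L^2$ norm, and $O(\cdot)$ for functions refers to this norm.

\begin{lemma}\label{lem4}
Let $z_1,\dots,z_k$ be independent copies of $z$, and let $X$ be a random variable with $\|X\|\le C$. For centered square-integrable functions $\chi$ of $z$, put
\[
\Phi(\chi)=\E\Big[X\prod_{i=1}^k\{1+\chi(z_i)\}\Big].
\]

(a) For $\|\chi\|\le k^{-1/2}$, the derivatives of $\Phi$ satisfy $\|D\Phi(\chi)\|\le C\sqrt k$ and $\|D^2\Phi(\chi)\|\le Ck$. Suppose that $k\eps^2\to0$, that $\chi_0=O(\eps)$, that $\chi$ and $\chi'$ are both $\chi_0+O(\eps^2)$, and that $\chi-\chi'=a\{f+O(\eps)\}$, where $a>0$ and $f=O(1)$ is centered. Then
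\begin{equation}\label{lin}
\Phi(\chi)-\Phi(\chi')=a\{D\Phi(\chi_0)[f]+o(1)\},
\end{equation}
uniformly over all choices with the same implied constants.

(b) Let $(\chi_\iota)$ be a finite family with $\|\chi_\iota\|\le k^{-1/2}$, and let $\mathcal G$ be a sub-$\sigma$-field for one observation. Suppose that $\E(\chi_\iota\mid\mathcal G)=\bar\chi$ for every $\iota$. Suppose also that all but a fraction $\varepsilon$ of the ordered pairs $(\chi_\iota,\chi_{\iota'})$ are conditionally independent given $\mathcal G$. Then
\[
\big|\av_\iota\Phi(\chi_\iota)-\Phi(\bar\chi)\big|\le C\|X\|\sqrt\varepsilon .
\]
\end{lemma}

\begin{proof}
For centered $\chi$, real or complex, the product $\prod_i\{1+\chi(z_i)\}$ has norm $(1+\|\chi\|^2)^{k/2}$.

(a) For centered unit vectors $f$ and $f'$, the polynomial $(\zeta,\zeta')\mapsto\Phi(\chi+\zeta f+\zeta'f')$ is bounded by $e^{9/2}\|X\|$ on the complex polydisc of radius $k^{-1/2}$. Cauchy's estimates give the derivative bounds. Integrating $D\Phi$ along the segment from $\chi'$ to $\chi$ gives \eqref{lin}, with $o(1)=O(\sqrt k\eps+k\eps^2)$.

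(b) Let $\Lambda_\iota$ and $\bar\Lambda$ be the products for $\chi_\iota$ and $\bar\chi$. Then $\bar\Lambda=\E(\Lambda_\iota\mid\mathcal G^{\otimes k})$. The differences $\Lambda_\iota-\bar\Lambda$ have squared norm at most $e$, and they are orthogonal for conditionally independent pairs. Hence $\|\av_\iota\Lambda_\iota-\bar\Lambda\|^2\le e\varepsilon$. Now apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proofs of the Propositions}

\begin{proof}[Proof of Proposition \ref{prop1}]
Put $d=\eta-t$, and let $R$ be the conditional expectation in Definition \ref{def}.

(1) The linear case is immediate. In the logistic case, let $a=\mu(\eta)\{1-\mu(t)\}$ and $b=\mu(t)\{1-\mu(\eta)\}$. Then $a/b=e^d$, $a-b=\mu(\eta)-\mu(t)$ and $a+b=\E(|y-\mu(t)|\mid x)\le1$. Therefore
\[
|R|=(a+b)\,|d/2-\tanh(d/2)|\le|d|^3/24 .
\]

(2) With $\Delta=\mu(\eta)-\mu(t)$, we have $R=h(t)[-\Delta+\mu'(t)d+\mu''(t)\Delta d/\{2\mu'(t)\}]$. Substituting $\Delta=\mu'(t)d+\mu''(t)d^2/2+O(|d|^3)$ gives $R=O(|d|^3)$.

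(3) Equations \eqref{match} are $q$ linear equations for $q$ coefficients. Suppose that a polynomial $P$ of degree at most $q-1$ solves the homogeneous system. Under $f(\cdot;t)$, it is then orthogonal to $\partial_t^af(y;t)/f(y;t)$ for $a=0,\dots,q-1$. This function is a polynomial in $y$ of degree exactly $a$, since $\vartheta'>0$. So $P$ is orthogonal to itself. It vanishes at $q$ points and is therefore zero.

The system is thus invertible for every $t$, and its solution is smooth in $t$. Taylor's formula and \eqref{match} give, uniformly on $I\times I$,
\[
d\,\E_\eta\omega(y,t)=h(t)\sum_{a=1}^q\frac{\mu^{(a)}(t)}{a!}d^a+O(|d|^{q+1})=h(t)\{\mu(\eta)-\mu(t)\}+O(|d|^{q+1}).
\]

(4) For $y<\mu(t)$, we also have $\omega(y,t)f_t(y)=\int_{y_-}^y\{\mu(t)-u\}f_t(u)\,du$. Tonelli's theorem, applied on each side of $\mu(t)$, gives
\[
\E_t\{\omega(y,t)\,d\,e^{dy}\}=\E_t[\{y-\mu(t)\}\{e^{dy}-e^{d\mu(t)}\}]=\E_t[\{y-\mu(t)\}e^{dy}].
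\]
Dividing by $\E_te^{dy}$ yields $d\,\E_\eta\omega(y,t)=\mu(\eta)-\mu(t)$, so $R=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop2}]
We use the restricted strong convexity argument of \citet{Neg}. Let $\mathcal R$ be the convex unpenalized loss in \eqref{lasso}. The coordinates of $\nabla\mathcal R(\beta_0)$ are averages of centered variables distributed as $x_j\{\mu(\eta)-y\}$. Apply \eqref{ros} with $r=2L$ and Markov's inequality if $k\ge L^{2\nu+3}$, and Bernstein's inequality otherwise. A union bound gives
\begin{equation}\label{grad}
\|\nabla\mathcal R(\beta_0)\|_\infty\le\lambda_1/2
\end{equation}
with probability at least $1-2e^{-L}$. On this event the penalized loss is coercive, so a minimizer exists.

Let $\mathcal K=\{u:\|u\|_2=1,\ \|u\|_1\le4\sqrt{p_0}\}$. On $\mathcal K$ we have $\E(u^\top x)^2\ge1/K$ and $\E(u^\top x)^4\le C$. Since $\E\eta^2\le K$, there is a constant $R_0$ such that
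\[
F_u(x)=\min\{(u^\top x)^2,R_0^2\}\,1\{|\eta|\le R_0\}
\]
has mean at least $1/(2K)$ for every $u\in\mathcal K$. Let $\varepsilon_i$ be independent random signs. Symmetrization, contraction and the sub-exponential tails of the coordinates give
\[
\E\sup_{u\in\mathcal K}\Big|\frac1n\sum_iF_u(x_i)-\E F_u(x)\Big|\le C\sqrt{p_0}\,\E\Big\|\frac1n\sum_i\varepsilon_ix_i\Big\|_\infty\le C\sqrt{p_0L/n}\to0 .
\]
By the bounded differences inequality, $\inf_{\mathcal K}n^{-1}\sum_iF_u(x_i)\ge1/(4K)$ with probability at least $1-e^{-cn}\ge1-e^{-L}$. The extended $\mu$ is increasing, and its derivative is bounded away from zero on $[-2R_0,2R_0]$. On the last event, therefore,
\begin{equation}\label{rsc}
u^\top\{\nabla\mathcal R(\beta_0+\tau u)-\nabla\mathcal R(\beta_0)\}\ge c\min(\tau,1),\qquad u\in\mathcal K,\ \tau>0 .
\end{equation}

Put $\Delta=\tilde\beta-\beta_0$. Convexity, the optimality condition and \eqref{grad} give
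\[
0\le\Delta^\top\{\nabla\mathcal R(\tilde\beta)-\nabla\mathcal R(\beta_0)\}\le\tfrac32\lambda_1\|\Delta^{(T)}\|_1-\tfrac12\lambda_1\|\Delta^{(-T)}\|_1 .
\]
If $\Delta\ne0$, it follows that $\Delta/\|\Delta\|_2\in\mathcal K$. Then \eqref{rsc} gives $c\min(\|\Delta\|_2,1)\le\frac32\lambda_1\sqrt{p_0}\to0$. Hence $\dn\Delta\le5\|\Delta\|_2\le C\sqrt{p_0L/k}$, except on an event of probability at most $3e^{-L}\le3/(Nm)$.
\end{proof}

\subsection{Proofs of Theorem \ref{th1} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem \ref{th1}]
A vector $u$ supported on $\mC$ satisfies $\dn u\le(1+\sqrt{|\mC|/p_0})\|u\|_2$. By (C2), Lemma \ref{lem3}(b) and the condition on $a_w$, with probability tending to one,
\begin{equation}\label{pd}
T\subset\mC\qquad\text{and}\qquad u^\top\bar Au\ge\|u\|_2^2/(2K)\ \text{ for all $u$ supported on }\mC .
\end{equation}
We work on this event. The criterion in \eqref{est} is then strongly convex on its domain and has a unique minimizer.

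(1) Put $\Delta=\hat\beta-\beta_0$. Comparing the criterion at $\hat\beta$ and at $\beta_0$ gives
\[
\|\Delta\|_2^2/(4K)\le\big(\sqrt{|\mC|}\,\|\bar G\|_\infty+\sqrt{p_0}\,a_w\big)\|\Delta\|_2 .
\]
The claim follows from Lemma \ref{lem3}(a).

(2) Let $\beta^\circ$ minimize the criterion among vectors supported on $T$, and now put $\Delta=\beta^\circ-\beta_0$. The same comparison gives
\begin{equation}\label{or1}
\|\Delta\|_2\le4K\big(\|\bar G^{(T)}\|_2+\sqrt{p_0}\,a_w\big)=O_\Pb\big(\sqrt{p_0/N}\big).
\end{equation}
Lemma \ref{lem3}(b) gives $\|\bar A\Delta\|_\infty=O_\Pb(1)\|\Delta\|_2$. Hence
\begin{equation}\label{or2}
\|\nabla Q(\beta^\circ)\|_\infty\le\|\bar G\|_\infty+\|\bar A\Delta\|_\infty=O_\Pb\big(\sqrt{(p_0+\log p)/N}\big).
\end{equation}
With probability tending to one, this is smaller than $b_w$. Then $\beta^\circ$ satisfies the optimality conditions in every coordinate of $\mC$, so $\hat\beta=\beta^\circ$.

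(3) The optimality conditions on $T$ read
\[
W\Delta^{(T)}=-\bar G^{(T)}-\xi-(\bar A^{(T)}-W)\Delta^{(T)},\qquad\|\xi\|_2\le\sqrt{p_0}\,a_w=o_\Pb(N^{-1/2}).
\]
Multiply by $u^\top W^{-1}$, which is nonrandom and bounded. By symmetry, Lemma \ref{lem3}(c) and \eqref{or1}, the last term contributes $O_\Pb(p_0\sqrt L/N)=o_\Pb(N^{-1/2})$. By Lemma \ref{lem3}(a), we may replace $\bar G$ by $\bar S$. For nonrandom $v$ and good $\mS$, the variable $v^\top\bar S^{(T)}$ has conditional mean zero and conditional variance at most $C\|v\|_2^2/N$. So we may also replace $W$ by $V^{(T)}$, which gives
\[
u^\top\Delta^{(T)}=-\sum_ic_iX_i+o_\Pb(N^{-1/2}),\qquad X_i=u^\top(V^{(T)})^{-1}x_i^{(T)}g(y_i,x_i^\top\beta_0).
\]
The $X_i$ are independent, identically distributed, centered and independent of $\mS$. Their variance $u^\top\Psi u$ is bounded away from zero, and their third absolute moments are bounded. Since $\sum_ic_i=1$, we have $\sum_ic_i^2\ge1/N$. For good $\mS$, therefore,
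\[
\frac{\sum_ic_i^3}{(\sum_ic_i^2)^{3/2}}\le\sqrt N\max_ic_i\to0 .
\]
Lyapunov's theorem applies conditionally on $\mS$. Together with $N\sum_ic_i^2\toP1+1/\alpha$, this proves (3).

The sampling scheme entered only through Lemma \ref{lem1}. For consecutive disjoint blocks, $c_i=1/N$, the halves are balanced, and the variance bound for $D$ follows from independence. This proves Remark \ref{rem:block}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The following statements hold with probability tending to one. By Lemma \ref{lem3}(a), $\beta_0$ satisfies the constraint that defines $\check\beta$. Thus $\Delta=\check\beta-\beta_0$ satisfies $\|\bar A\Delta\|_\infty\le2\tau_1$ and $\|\Delta\|_1\le2\|\Delta^{(T)}\|_1\le2\sqrt{p_0}\|\Delta\|_2$. In particular $\dn\Delta\le3\|\Delta\|_2$, and Lemma \ref{lem3}(b) gives
\[
\|\Delta\|_2^2/(2K)\le\Delta^\top\bar A\Delta\le4\tau_1\sqrt{p_0}\,\|\Delta\|_2 .
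\]
So $\|\Delta\|_2\le8K\sqrt{p_0}\tau_1\ll\tau_2$ and $|\mC|\le p_0+\|\Delta\|_1/\tau_1\le(1+16K)p_0$. For $j\in T$ we have $|\check\beta_j|>\tau_2$, so $a_w=0$. For $j\notin T$ we have $|\check\beta_j|\le\tau_2/2$, so $b_w\ge\tau_2\gg\sqrt{(p_0+\log p)/N}$.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}

The idea is that a rule with too small a bias yields a curvature of order $q+1$ at $\eta_*$, and no such curvature exists.

\medskip\noindent{\it Choice of $\eta_*$.} Let $P$ be a polynomial with $P'(y)=\prod_{a\in\mathcal Y}(y-a)$. It is strictly monotone between consecutive points of $\mathcal Y$, so it is not constant on $\mathcal Y$. By linear independence of the functions $t\mapsto e^{ta}$, the analytic function $t\mapsto\E_tP(y)$ is not constant. Its derivative is $\Cov_t\{y,P(y)\}$. We can therefore choose $\eta_*\ne0$ with
\begin{equation}\label{cov}
\Cov_*\{y,P(y)\}\ne0 .
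\end{equation}

\medskip\noindent{\it Notation.} Under $\beta_*$, $y$ and $x$ are independent. Put $\mu_*=\mu(\eta_*)$, $v=\mu'(\eta_*)$ and $\langle f,f'\rangle=\E_*\{f(y)f'(y)\}$. Write the likelihood ratio of the response as
\[
\ell(y,d)=\frac{e^{dy}}{\E_*e^{dy}}=\sum_{a\ge0}\ell_a(y)\frac{d^a}{a!}.
\]
Each $\ell_a$ is a monic polynomial of degree $a$, and $\ell_1=y-\mu_*$. For $a\ge1$, $\ell_a$ is centered and $\langle\ell_1,\ell_a\rangle=\mu^{(a)}(\eta_*)$. The functions $\ell_1,\dots,\ell_{q-1}$ form a basis of the space $\mathcal H$ of centered functions on $\mathcal Y$.

Label the observations in $s$ as $z_1,\dots,z_k$ in order of their indices. They are independent copies of $z$ and are independent of $s$. Under $\beta_*$, let $\Gamma$ be the functional in Lemma \ref{lem4} for $X=G_s(\beta_*)-\E_*G_s(\beta_*)$, and let $\Phi_j$ be the functional for $X=A_{s,0j}$. By (R1), these variables have norms $O(k^{-1/2})$ and $O(1)$, respectively. Put $\chi_\delta(z)=\ell(y,x^\top\delta)-1$. Since $G_s$ is affine in $\beta$,
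\begin{equation}\label{F}
F(\delta):=\E_{\beta_*+\delta}G_s(\beta_*+\delta)=F(0)+\Gamma(\chi_\delta)+\sum_j\delta_j\Phi_j(\chi_\delta).
\end{equation}

Suppose that (1) fails, and pass to a subsequence along which $\sup|F|=o(k^{-(q+1)/2})$. The supremum is over $\beta_*+\delta\in\mB_N$. We also have $(kp)^{-1/2}=o(k^{-(q+1)/2})$. Letting $\sqrt k\,\eps$ tend to zero slowly enough, we obtain
\begin{equation}\label{eps}
k\eps^2\to0,\qquad\eps\ge1/k,\qquad\sup|F|+(kp)^{-1/2}=o(\eps^{q+1}).
\end{equation}
All parameters used below lie in $\mB_N$ for large $N$.

On $\mathcal H$, we have $D\Gamma(0)[f]=\Cov_*\{G_s(\beta_*),\sum_if(y_i)\}$. This equals $\langle\psi,f\rangle$ for some $\psi\in\mathcal H$ with $\|\psi\|^2\le k\Var_*G_s(\beta_*)$. Define
\[
\gamma_a=\langle\psi,\ell_a\rangle,\qquad
\varphi(f)=\av_{j\ne0,\ \sigma=\pm1}D\Phi_j(\sigma\eps x_j\ell_1)[x_jf],\qquad\theta=\E_*A_{s,00}/v .
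\]
The linear functional $\varphi$ on $\mathcal H$ has norm $O(\sqrt k)$. By (R1), $\theta$ is bounded above and away from zero.

\medskip\noindent{\it Step 1: perturbing the intercept.} Take $\delta=\eps^2e_0$, so that $\chi_\delta=\eps^2\{\ell_1+O(\eps^2)\}$. By \eqref{F} and Lemma \ref{lem4}(a),
\[
F(\delta)-F(0)=\eps^2\{\gamma_1+\theta v+o(1)\}.
\]
Hence $\gamma_1=-\theta v+o(1)$. If $q=2$, then $\mathcal H$ is spanned by $\ell_1$, and so $\psi=-\theta\ell_1+o(1)$. If $q\ge3$, then (R2) gives $\|\psi\|^2\le\theta^2v+o(1)$, and
\[
\|\psi+\theta\ell_1\|^2=\|\psi\|^2+2\theta\gamma_1+\theta^2v\le o(1).
\]
In both cases,
\begin{equation}\label{gam}
\gamma_a=-\theta\mu^{(a)}(\eta_*)+o(1),\qquad a=1,\dots,q+1 .
\end{equation}
The next two steps show that
\begin{equation}\label{key}
\gamma_r+r\varphi(\ell_{r-1})=o(1),\qquad r=2,\dots,q+1 .
\end{equation}

\medskip\noindent{\it Step 2: one covariate.} Take $\delta=\sigma te_j$, where $j\ne0$, $\sigma=\pm1$, and $t$ is $\eps$ or $\eps'=\eps+\eps^2$. Then
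\[
\E_*(\chi_\delta\mid y)=\bar\chi_t:=\{\ell(y,t)+\ell(y,-t)\}/2-1 .
\]
Distinct nonconstant covariates are pairwise independent. Average \eqref{F} over $j$ and $\sigma$, and apply Lemma \ref{lem4}(b) to $\Gamma$, with $\mathcal G$ generated by $y$. The error is $O((kp)^{-1/2})$, so \eqref{eps} gives
\begin{equation}\label{one}
\Gamma(\bar\chi_t)+tJ(t)=o(\eps^3),\qquad J(t)=\av_{j\ne0,\,\sigma}\sigma\Phi_j(\chi_{\sigma te_j}).
\end{equation}
Since $\Gamma(0)=0$ and $\bar\chi_\eps=\eps^2\{\ell_2/2+O(\eps)\}$, \eqref{lin} and \eqref{one} give $J(\eps)=-\eps\{\gamma_2/2+o(1)\}$. Next,
\[
\bar\chi_{\eps'}-\bar\chi_\eps=\eps^3\{\ell_2+O(\eps)\},\qquad
\chi_{\sigma\eps'e_j}-\chi_{\sigma\eps e_j}=\eps^2\{\sigma x_j\ell_1+O(\eps)\}.
\]
Apply \eqref{lin} with base points $0$ and $\sigma\eps x_j\ell_1$, respectively. This gives
\[
\Gamma(\bar\chi_{\eps'})-\Gamma(\bar\chi_\eps)=\eps^3\{\gamma_2+o(1)\},\qquad J(\eps')-J(\eps)=\eps^2\{\varphi(\ell_1)+o(1)\}.
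\]
Subtract \eqref{one} at $\eps$ from \eqref{one} at $\eps'$, and divide by $\eps^3$. Since $\eps\varphi(\ell_1)=O(\eps\sqrt k)=o(1)$, we obtain $\gamma_2-\gamma_2/2+\varphi(\ell_1)=o(1)$. This is \eqref{key} for $r=2$.

\medskip\noindent{\it Step 3: $r$ covariates whose product is one.} Let $3\le r\le q+1$. Let $\mathcal J$ be the set of tuples $(j_1,\dots,j_r)$ in $\mathbb F_2^n$ that have sum zero and rank $r-1$. This set is invariant under permutations, and the entries of each tuple are distinct and nonzero. For such a tuple and $\sigma\in\{\pm1\}^r$, take
\[
\delta=\eps\sum_{a=1}^r\sigma_ae_{j_a},\qquad\pi=\sigma_1\cdots\sigma_r .
\]
Covariates with linearly independent indices are independent random signs. Thus $\zeta=(\sigma_ax_{j_a})_{a\le r}$ is uniform on the sign vectors with product $\pi$. Expand
\[
\ell\Big(y,\eps\sum_a\zeta_a\Big)=\sum_{S\subset\{1,\dots,r\}}f_{|S|}(y)\prod_{a\in S}\zeta_a,\qquad\zeta\in\{\pm1\}^r .
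\]
Taylor's formula and parity give $f_a=\eps^a\ell_a+O(\eps^{a+2})$. The functions $f_0-1,f_1,\dots,f_r$ are centered. Given $y$, only the empty set and its complement have nonzero conditional mean. Given also $x_{j_1}$, the set $\{1\}$ and its complement contribute as well. Hence
\begin{align*}
\E_*(\chi_\delta\mid y)&=\chi^\pi:=f_0-1+\pi f_r,\\
\E_*(\chi_\delta\mid y,x_{j_1})&=\chi^\pi_{j_1,\sigma_1}:=\chi^\pi+\sigma_1x_{j_1}(f_1+\pi f_{r-1}).
\end{align*}

Fix $\sigma$. The spans of two independent uniform tuples in $\mathcal J$ meet only in $0$, except with probability at most $4^r/(p-1)$. When they meet only in $0$, the two functions $\chi_\delta$ are conditionally independent given $y$. Similarly, fix $j_1$ and draw the rest of two tuples independently. Their spans meet only in $\{0,j_1\}$, except with probability at most $4^r/(p-2)$. In that case the two functions are conditionally independent given $(y,x_{j_1})$.

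By Lemma \ref{lem4}(b), in averages over tuples we may thus replace $\Gamma(\chi_\delta)$ by $\Gamma(\chi^\pi)$, with error $O((kp)^{-1/2})$. We may also replace $\Phi_{j_1}(\chi_\delta)$ by $\Phi_{j_1}(\chi^\pi_{j_1,\sigma_1})$, with error $O(p^{-1/2})$.

Now multiply \eqref{F} by $\pi$ and average over $\mathcal J$ and $\sigma$. The $r$ terms of the sum have equal averages. The signs $\pi$ and $\sigma_1$ are independent and uniform, and $j_1$ is uniform on the nonzero indices. By \eqref{eps} and $\eps\le k^{-1/2}$,
\begin{equation}\label{cyc}
\tfrac12\{\Gamma(\chi^+)-\Gamma(\chi^-)\}+\tfrac12r\eps\av_{j\ne0,\ \sigma=\pm1}\sigma\{\Phi_j(\chi^+_{j,\sigma})-\Phi_j(\chi^-_{j,\sigma})\}=o(\eps^{q+1}).
\end{equation}
Since $r\ge3$, we have $\chi^\pm=O(\eps^2)$ and $\chi^\pm_{j,\sigma}=\sigma\eps x_j\ell_1+O(\eps^2)$. Moreover,
\[
\chi^+-\chi^-=2\eps^r\{\ell_r+O(\eps)\},\qquad
\chi^+_{j,\sigma}-\chi^-_{j,\sigma}=2\eps^{r-1}\{\sigma x_j\ell_{r-1}+O(\eps)\}.
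\]
By \eqref{lin}, the left side of \eqref{cyc} equals $\eps^r\{\gamma_r+r\varphi(\ell_{r-1})+o(1)\}$. This completes the proof of \eqref{key}.

\medskip\noindent{\it Step 4: the contradiction.} By \eqref{gam} and \eqref{key},
\[
\varphi(\ell_a)/\theta\to\mu^{(a+1)}(\eta_*)/(a+1),\qquad a=1,\dots,q .
\]
The first $q-1$ of these relations show that $\varphi/\theta$ converges on $\mathcal H$. Write the limit as $\langle\omega_0,\cdot\rangle$ with $\omega_0\in\mathcal H$, and put $\omega_*=v+\omega_0$. Since $\ell_q\in\mathcal H$ as well, we get $\langle\omega_*,\ell_a\rangle=\mu^{(a+1)}(\eta_*)/(a+1)$ for all $a=0,\dots,q$. Equivalently,
\[
\E_*[\{y-\mu_*-d\,\omega_*(y)\}\ell(y,d)]=O(d^{q+2})\qquad\text{as }d\to0 .
\]
Multiply by $\E_*e^{dy}$ and compare powers of $d$. This gives
\[
\E_*\{(y-\mu_*)y^a\}=a\,\E_*\{\omega_*(y)y^{a-1}\},\qquad a=1,\dots,q+1 .
\]
The polynomial $P$ has degree $q+1$, so $\Cov_*\{y,P(y)\}=\E_*\{\omega_*(y)P'(y)\}$. The right side is zero because $P'$ vanishes on $\mathcal Y$. This contradicts \eqref{cov} and proves (1).

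\medskip\noindent{\it Step 5: proof of (2).} By (1), choose $\beta_0\in\mB_N$ with $|\E_{\beta_0}G_s(\beta_0)|\ge ck^{-(q+1)/2}\gg N^{-1/2}$. Let $\bar G_0=m^{-1}\sum_{s\in\mS}G_s(\beta_0)$. Lemma \ref{lem1}(b) and (R1) give $\Var(\bar G_0)=O(1/N)$. Hence $\sqrt N|\bar G_0|\toP\infty$.

Suppose that $\hat\beta$ has both properties in (2). The intercept belongs to $T$ for large $N$, because $\eta_*\neq0$. With probability tending to one, its optimality condition gives
\[
\Big|\bar G_0+\sum_{j\in T}\bar A_{0j}(\hat\beta_j-\beta_{0,j})\Big|\le a_w .
\]
Here $|T|\le q+2$, and $\bar A_{0j}=O_\Pb(1)$ by (R1). Thus $\bar G_0=O_\Pb(N^{-1/2})$, which is a contradiction. \qed

\begin{remark}\label{rem:reg}
Consider the rule \eqref{Ab} in these models, with $I$ a compact neighborhood of $\eta_*$, the curvature of order $q$, and the pilot \eqref{lasso}. Suppose that $k/N\to0$ and $L^{q+1}\ll k^q$. The variables $A_{s,0j}$ and $G_s(\beta_0)$ are bounded, and $\E_*A_{s,00}\to v$. Condition on one half of $s$ at a time and use the bound $C\rho^{q+1}$ from \eqref{bias}. Uniformly over $\beta_0\in\mB_N$, this gives
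\[
\E_{\beta_0}\Big\{G_s(\beta_0)-\frac1k\sum_{i\in s}g(y_i,x_i^\top\beta_0)\Big\}^2\le C\Big(\frac{\rho^2}k+\rho^{2q+2}+\frac1N+e^{-ck}\Big)=o(1/k).
\]
The last two terms in the parentheses account for a failed pilot and for an unbalanced split. Conditions (R1) and (R2) follow.
\end{remark}

\subsection{Proof of Theorem \ref{th3}}

By Theorem \ref{th1}(2), with probability tending to one, $\widehat\mM_{\lambda_N}=T$ and \eqref{pd} holds. Let $\beta^\circ$ minimize $Q$ among vectors supported on $T$, and put $\xi=\nabla Q(\beta^\circ)$, so that $\xi^{(T)}=0$. The bounds \eqref{or1} and \eqref{or2} apply with zero penalty. They give $N\|\xi\|_\infty^2=O_\Pb(p_0+\log p)$. They also give $\min_{j\in T}|\beta_j^\circ|\ge\beta_{\min}/2$ with probability tending to one.

Let $\mM\subset\mC$, let $\beta$ be supported on $\mM$, and put $\Delta=\beta-\beta^\circ$. By \eqref{pd} and minimization in each coordinate,
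\[
2\{Q(\beta)-Q(\beta^\circ)\}\ge2\xi^\top\Delta+\frac{\|\Delta\|_2^2}{2K}\ge-2K|\mM\setminus T|\,\|\xi\|_\infty^2+|T\setminus\mM|\frac{\beta_{\min}^2}{8K}.
\]
Every $\widehat\mM_\lambda$ is contained in $\mC$. Hence, simultaneously for all $\lambda$,
\[
\mathrm{SBIC}_\lambda-\mathrm{SBIC}_{\lambda_N}\ge|\widehat\mM_\lambda\setminus T|\big(\kappa_N-2KN\|\xi\|_\infty^2\big)+|T\setminus\widehat\mM_\lambda|\Big(\frac{N\beta_{\min}^2}{8K}-\kappa_N\Big).
\]
With probability tending to one, both expressions in parentheses exceed $\kappa_N/2$. \qed

\end{document}
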